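# Universality of equilibrium selection in large games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the equilibria of a large game selected by finite approximation can form an arbitrary compact set, up to an affine embedding and one isolated point. This holds even when all players share a finite action set and a linear payoff function that does not change with their number. For each $d$ we construct one nongeneric potential game, together with a one-parameter externality that changes no best reply in the large game. Given any compact subset $K$ of the $d$-simplex, there is a dense set of parameters for which the sets of exact Nash equilibrium distributions of the $n$-player games converge to a copy of $K$ together with one fixed strict equilibrium. The limits of pure or of symmetric equilibria of the same games form finite unions of polytopes. As an application, no algorithm decides whether a given equilibrium of a large game with an integer payoff matrix is selected.

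**JEL classification:** C62; C63; C72

**Keywords:** Large games, finite-player games, equilibrium selection, universality, closed graph property.

## 1 Introduction

A large game replaces a big population by a continuum of negligible players. The replacement is useful to the extent that its equilibria describe the finite population, and one half of this relationship is well understood. Chen, Wu and Xu (2020) prove a general closed graph property: limits of randomized strategy Nash equilibria of finite-player games are equilibria of the large game.

The converse fails, and they use its failure as a selection criterion. An equilibrium of the large game is kept if it is a limit point of equilibria of the finite games that are actually played. They show that the selected set is nonempty, and they find it in two examples by eliminating dominated actions. This leaves the basic question open: what kind of set is selected, and can it be determined from the payoffs?

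We study this question in the simplest class that contains both examples. In a *matrix game*, all players have the same finite action set and the same payoff function, which is linear in the action distribution. There are three reasons to expect a simple answer here. First, the equilibrium distributions of the large game form a finite union of polytopes. Second, so do those of each $n$-player game. Third, the payoffs cannot be adjusted as $n$ grows, so finitely many numbers determine the entire sequence of games.

Our main result is that the selected set can nevertheless have any compact shape. For each $d$, Theorem 1 gives an integer matrix $M$ and two actions $b^+,b^-$, and considers the payoffs
$$u_\gamma(a,\tau)=(M\tau)(a)+\gamma\bigl(\tau(b^+)-\tau(b^-)\bigr).$$
The last term does not depend on the player's own action $a$. Hence the large game has the same best replies and the same equilibria for every real $\gamma$. Yet for every compact subset $K$ of the $d$-simplex, there is a dense set of $\gamma$ for which the selected set is exactly an affine copy of $K$ together with one fixed strict equilibrium. For instance, $K$ may be a Cantor set or a copy of the Mandelbrot set.

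The theorem has three further features.

1. It does not depend on whether limits are taken along subsequences or along the whole sequence. The two limit sets can be made equal, or can be any nested pair of compact sets.
2. All the games are potential games.
3. For large $n$, no equilibrium uses $b^+$ or $b^-$, so the externality is zero in equilibrium.

The matrix $M$ is nongeneric. This is unavoidable, because in a generic matrix game the criterion excludes nothing.

The main difficulty is that, once $n$ and the supports are fixed, all equilibrium conditions are linear. The nonlinearity we use comes from the population: if $m$ players choose an action with probability $p$, its expected number of users is the product $mp$. We make these products carry out integer arithmetic. A vanishing fraction of the players then reads the continued fraction expansion of the parameter and fixes the strategy of the others.

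We give two extensions. First, the limit points of pure equilibria, of equilibria with boundedly many randomizing players, or of symmetric equilibria of these games form finite unions of polytopes. The phenomenon therefore arises from the general randomized equilibria that Chen, Wu and Xu bring into the closed graph property. Second, for rational matrices the possible selected sets are, up to the same embedding and extra point, exactly the cluster sets of computable sequences. One direction of this classification uses the recently proved single-fold Diophantine representation theorem. No other result here depends on that theorem.

As an application, we show that the selection criterion cannot be applied by any algorithm. This remains true for one fixed equilibrium of one fixed game, with the integer $\gamma$ as the only input.

Section 2 sets up the models and Section 3 states the main theorem. Sections 4 and 5 contain the extensions and the application. Section 6 discusses related work, and Section 7 contains the proofs.

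## 2 Basic models

Write $\mathbb N=\{1,2,\dots\}$. For a finite set $A$, let $\Delta(A)\subset\mathbb R^A$ be the set of probability vectors, with the $\ell^1$ distance, and let $\delta_a$ be the unit mass at $a$. For $y\in\mathbb R^A$ and $U\subseteq A$, put $y(U)=\sum_{a\in U}y(a)$.

### 2.1 Large games

Let $M$ be a real $A\times A$ matrix. In the large game $G(M)$, the players form an atomless probability space. A player who chooses $a\in A$ when the societal summary (the average action distribution) is $\tau\in\Delta(A)$ receives
$$u(a,\tau)=(M\tau)(a)=\sum_{b\in A}M_{ab}\,\tau(b).$$
A distribution $\tau$ is the summary of a Nash equilibrium if and only if every action in its support is a best reply to $\tau$. Let $E(M)$ be the set of these distributions. For $\emptyset\ne U\subseteq V\subseteq A$, define the polytope
$$E_{U,V}=\{\tau\in\Delta(U):(M\tau)(a)\ge (M\tau)(b)\text{ for all }a\in V,\ b\in A\}.$$
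Then $E(M)$ is the union of these polytopes. We call $\delta_a$ a *strict equilibrium* if $a$ is the only best reply to it.

Adding a constant to a column of $M$ changes no payoff difference in $G(M)$. We call $M$ a *potential matrix* if $M_{ab}=W_{ab}+\kappa_b$ for a symmetric matrix $W$ and a vector $\kappa$.

### 2.2 Finite-player games

For $n\ge2$, the game $G^n(M)$ has $n$ players of weight $1/n$, each with the payoff function $u$. As in Chen, Wu and Xu (2020), the societal summary includes the player's own action.

Given a profile of randomized strategies $(x_1,\dots,x_n)\in\Delta(A)^n$, write
$$S=\sum_{i=1}^n x_i,\qquad y_i=S-x_i .$$
We say that player $i$ *uses* $a$ if $x_i(a)>0$. By linearity, her expected payoff from $a$ is
$$\frac1n\bigl(M_{aa}+(My_i)(a)\bigr).\tag{1}$$
The profile is a Nash equilibrium if each player uses only actions that maximize (1). If $M$ is a potential matrix, then $G^n(M)$ has the exact potential $\frac1n\bigl(\sum_iM_{a_ia_i}+\sum_{i<j}W_{a_ia_j}\bigr)$.

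Let $\Sigma_n(M)$ be the set of summaries $S/n$ of all Nash equilibria of $G^n(M)$. For a sequence of subsets $X_n$ of a simplex, put
$$\limsup X_n=\{x:\liminf_n\operatorname{dist}(x,X_n)=0\},\qquad \liminf X_n=\{x:\lim_n\operatorname{dist}(x,X_n)=0\},$$
where the distance to the empty set is infinite.

**Definition 1 (Selected set).** The *selected set* of $G(M)$ is $E^+(M)=\limsup\Sigma_n(M)$. The set of limits along the whole sequence is $E^-(M)=\liminf\Sigma_n(M)$.

Both sets are compact, and $E^-(M)\subseteq E^+(M)\subseteq E(M)$. The last inclusion is the closed graph property (Chen, Wu and Xu 2020, Theorem 1). If $E^-(M)=E^+(M)$, then $\Sigma_n(M)$ converges to this set in the Hausdorff metric.

## 3 Main results

Subsection 3.1 presents the two effects behind the theorem, and Subsection 3.2 states it.

### 3.1 Motivating examples

An externality that is irrelevant in the large game can affect selection, because in a finite game each player bears a share of it.

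**Example 1.** Let $A=\{a,b\}$ and
$$u(a,\tau)=\tau(a)+\gamma\tau(a),\qquad u(b,\tau)=\tau(a)+2\tau(b)+\gamma\tau(a).$$
For $\gamma=0$ this is Example 3 of Chen, Wu and Xu (2020). For every $\gamma$, the equilibrium distributions of the large game are $\delta_a$ and $\delta_b$.

**Claim 1.** *The equilibrium $\delta_a$ is selected if and only if $\gamma\ge1$.*

Next, linear payoffs can produce equations in which an integer multiplies a probability.

**Example 2.** Commuters choose between routes $a$ and $b$, with $u(a,\tau)=-\tau(a)$ and $u(b,\tau)=-\tau(b)$. Suppose that $j$ of them take $a$, that $k$ take $b$, and that each of the remaining $m\ge2$ takes $a$ with probability $p\in(0,1)$.

**Claim 2.** *This profile is a Nash equilibrium if and only if $(m-1)(2p-1)=k-j$.*

In Example 2 the equation leaves no trace in the limit, since all these equilibria converge to the equal split. Our construction links many such equations and makes their solution govern the aggregate.

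### 3.2 Universality of the selected set

Fix $d\ge1$, and put $D=\{0,\dots,d\}$ and $\Delta^d=\Delta(D)$.

**Definition 2 (Externality family).** A *$d$-dimensional externality family* consists of a finite action set $A$ and an integer potential matrix $M$ on $A$. The set $A$ contains $D$, a disjoint copy $\bar D=\{\bar a:a\in D\}$, and three further actions $f,b^+,b^-$, and $\delta_f$ is a strict equilibrium of $G(M)$. For $\gamma\in\mathbb R$, the matrix $M^\gamma$ is defined by
$$(M^\gamma\tau)(a)=(M\tau)(a)+\gamma\bigl(\tau(b^+)-\tau(b^-)\bigr).\tag{2}$$

Every $M^\gamma$ is a potential matrix, and all the games $G(M^\gamma)$ have the same payoff differences. We embed $\Delta^d$ in $\Delta(A)$ by the affine isometry
$$\iota(p)=\sum_{a\in D}\frac{p(a)}2\,(\delta_a+\delta_{\bar a}).$$

**Theorem 1.** *For every $d\ge1$ there is a $d$-dimensional externality family with the following property. For any compact sets $K^-\subseteq K^+\subseteq\Delta^d$, possibly empty, the parameters $\gamma$ for which*
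$$E^-(M^\gamma)=\{\delta_f\}\cup\iota(K^-)\qquad\text{and}\qquad E^+(M^\gamma)=\{\delta_f\}\cup\iota(K^+)$$
*are dense in $\mathbb R$. Moreover, for each $\gamma$ and all sufficiently large $n$, no Nash equilibrium of $G^n(M^\gamma)$ uses $b^+$ or $b^-$.*

The sets $E^-$ and $E^+$ are always compact and nested. Within the fixed simplex of equilibria $\iota(\Delta^d)$, the theorem says that there is no other restriction, even if the payoffs are known up to an arbitrarily small error. Taking $K^-=K^+$ gives Hausdorff convergence of the equilibrium sets. The number of actions depends only on $d$, and we make no attempt to keep it small. The proof is in Subsection 7.2.

**Remark 1.** Let $\tau\in E(M)$ have support $U$. Suppose that all actions outside $U$ are strictly worse, and that the linear system expressing indifference on $U$ and total mass one is nonsingular. By (1), $\tau$ then perturbs to a symmetric equilibrium of $G^n(M)$ for all large $n$. For generic $M$ every equilibrium is of this kind, so $E^-(M)=E(M)$. The selection criterion can thus exclude equilibria only in nongeneric matrix games.

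## 4 Extensions

We first identify the equilibria responsible for Theorem 1, and then turn to rational payoffs.

### 4.1 Pure and symmetric equilibria

**Proposition 1.** *Suppose that all differences $M_{ac}-M_{bc}$ are rational, as they are for every member of an externality family. Each of the following sets is a union of some of the polytopes $E_{U,V}$:*

*(i) for fixed $k\ge0$, the set of limit points of summaries of equilibria of $G^n(M)$ in which at most $k$ players randomize;*

*(ii) the set of limit points of summaries of symmetric equilibria of $G^n(M)$.*

*If $M$ is rational, both sets can be computed.*

The case $k=0$ is the pure strategy setting of the earlier literature on the closed graph property. Theorem 1 needs asymmetric equilibria in which an unbounded number of players randomize.

### 4.2 Rational payoffs

There are only countably many rational matrices, so they cannot produce every compact set. The next result identifies the sets that they do produce.

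**Proposition 2.**

*(i) If $M$ is rational, then $E^+(M)$ is the set of cluster points of a computable sequence of rational points.*

*(ii) For every $d$ there is a $d$-dimensional externality family with $E^-(M^\gamma)=E^+(M^\gamma)$ for all $\gamma$ and with the following property. From any algorithm enumerating a set $R$ of rational points of $\Delta^d$, one can compute $\gamma\in\mathbb N$ such that $E^+(M^\gamma)=\{\delta_f\}\cup\iota(\operatorname{cl}R)$.*

*(iii) For every $d$ there is a $d$-dimensional externality family with the following property. If $K$ is the set of cluster points of a computable sequence of rational points of $\Delta^d$, then $E^+(M^\gamma)=\{\delta_f\}\cup\iota(K)$ for some $\gamma\in\mathbb N$.*

Parts (i) and (iii) classify the selected sets of rational matrix games, up to the embedding and the point $\delta_f$. Part (iii) uses the single-fold representation theorem from the recent preprint OpenAI (2026); see also Cantone and Omodeo (2026). We state that theorem in Subsection 7.4.

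## 5 An application: deciding which equilibria are selected

A modeler who wants to apply the criterion might look for a finite procedure, such as the iterated elimination of actions used in the examples of Chen, Wu and Xu. Alternatively, she might solve the finite game for a population large enough to reveal the limit. Neither method can work in general.

**Corollary 1.** *There is a one-dimensional externality family in which $\tau^*=\frac12(\delta_0+\delta_{\bar0})$ is an equilibrium of the large game, $\Sigma_n(M^\gamma)$ converges for every $\gamma$, and the following hold.*

*(i) The set $\{\gamma\in\mathbb N:\tau^*\in E^+(M^\gamma)\}$ is $\Pi^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.*

*(ii) No algorithm computes, from $\gamma\in\mathbb N$, an integer $n$ for which the Hausdorff distance between $\Sigma_n(M^\gamma)$ and its limit is less than $1$.*

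Part (i) says that deciding whether $\tau^*$ is selected is exactly as hard as deciding whether a computer program prints infinitely many numbers. For example, there is an integer $\gamma$, computable from a program listing the twin primes, for which $\tau^*$ is selected if and only if there are infinitely many twin primes.

## 6 Related literature

The closed graph property goes back to Green (1984) and Housman (1988). Versions for pure strategies appear in Khan, Rath, Sun and Yu (2013), Qiao and Yu (2014), and He, Sun and Sun (2017). We take the model with randomized strategies and the selection criterion from Chen, Wu and Xu (2020). Related refinements were proposed by Carmona (2003) and Barlo and Carmona (2015).

In the converse direction, Carmona and Podczeck (2020, 2021) implement equilibria of large games as limits of exact equilibria of suitably chosen finite games. Here the finite games are given by the payoff function itself. Nutz, San Martín and Tan (2020) exhibit equilibria of a mean field stopping game that are not limits, and call for a general study of which equilibria are. Theorem 1 and Corollary 1 restrict what a general answer can look like, already for one-shot matrix games.

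The closest results in form are the universality theorems for a single finite game, due to Datta (2003), Levy (2016), Vigeral and Viossat (2016), and Balkenborg and Vermeulen (2019). The sets obtained there are necessarily semialgebraic, and their nonlinear equations come from interactions among three or more players. We use only pairwise interactions and obtain all compact sets in the limit. Bouyer, Markey and Vester (2014) prove an undecidability result for dynamic games with a variable number of players and temporal logic objectives.

Technically, we borrow two ideas. Enforcing constraints by extra actions that trigger a default equilibrium is familiar from Gilboa and Zemel (1989) and Conitzer and Sandholm (2008). Storing information in a real coefficient is used by Siegelmann and Sontag (1994), and Nguyen and Pak (2017) store it in continued fractions that are read by linear inequalities.

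## 7 Appendix

### 7.1 Proofs of the claims in Subsection 3.1

*Proof of Claim 1.* By (1), $n$ times the gain from choosing $b$ rather than $a$ is $1-\gamma+2y_i(b)$. If $\gamma<1$, then $b$ is strictly dominant. If $\gamma\ge1$, then everyone choosing $a$ is an equilibrium for every $n$. ∎

*Proof of Claim 2.* Now $n$ times the gain from $b$ is $y_i(a)-y_i(b)$. For a randomizing player it equals $j-k+(m-1)(2p-1)$, which must vanish. When it does, the corresponding quantity is $2p-2<0$ for a player on route $a$, and $2p>0$ for a player on route $b$. ∎

### 7.2 Proof of the main theorem

We first prove four lemmas. Lemma 1 turns linear constraints into a game, and Lemma 2 adds products of integers and probabilities. Lemma 3 expresses polynomial equations through these products. Lemma 4 passes a solution on to almost the whole population.

#### 7.2.1 Lemmas

Let $B$ be a finite set, and let $L$ be a finite nonempty indexed family of affine functions
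$$\ell(y)=\ell(0)+\sum_{a\in B}\ell_a\,y(a)$$
with integer coefficients $\ell_a$ and real constants $\ell(0)$. For each $a\in B$ let $L_a\subseteq L$. Assume that
$$\text{the matrix }\Bigl(\sum_{\ell\in L_a}\ell_b\Bigr)_{a,b\in B}\text{ is symmetric.}\tag{3}$$
Call a profile in $\Delta(B)^n$ *admissible* if, for every player $i$,

- $\ell(y_i)\ge0$ for all $\ell\in L$, and
- $\ell(y_i)=0$ whenever $i$ uses $a$ and $\ell\in L_a$.

Introduce one action for each member of $L$ and one more action $f$, so that $A=B\sqcup L\sqcup\{f\}$. Put $N=|L|+1$, and fix an integer $C$ larger than every $N|\ell_a|$. For $a,b\in B$ and $\ell,\ell'\in L$, define a symmetric integer matrix $W$ and a vector $c$ by
$$W_{ab}=-\sum_{\ell\in L_a}\ell_b,\quad W_{a\ell}=-N\ell_a,\quad W_{af}=0,\quad W_{\ell\ell'}=C,\quad W_{\ell f}=2C,\quad W_{ff}=3C,$$
$$c_a=-\sum_{\ell\in L_a}\ell(0),\qquad c_\ell=-N\ell(0),\qquad c_f=0 .$$
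Finally, define the potential matrix
$$M_{ab}=W_{ab}-W_{bb}+c_b\qquad(a,b\in A).\tag{4}$$

**Lemma 1.** *The distribution $\delta_f$ is a strict equilibrium of $G(M)$. If $n>1+N\max_\ell|\ell(0)|$, the Nash equilibria of $G^n(M)$ are exactly the admissible profiles and the profile in which everyone chooses $f$.*

*Proof.* The first assertion holds because $W_{ff}>W_{af}$ for all $a\in A\setminus\{f\}$.

By (1) and (4), player $i$ maximizes $\pi_a(y_i)$, where $\pi_a(y)=c_a+(Wy)(a)$. For $y\in\mathbb R^A$ with $y\ge0$, write $\ell(y)$ for the value of $\ell$ at the restriction of $y$ to $B$. Then
$$\begin{aligned}
\pi_a(y)&=-\sum_{\ell\in L_a}\ell(y)-N\sum_{\ell\in L}\ell_a\,y(\ell)&&(a\in B),\\
\pi_\ell(y)&=-N\ell(y)+Cy(L)+2Cy(f)&&(\ell\in L),\\
\pi_f(y)&=2Cy(L)+3Cy(f).
\end{aligned}$$
Put $h=y(L)+y(f)$ and $v=\max\{0,\max_\ell(-\ell(y))\}$. An action in $B$ earns at most $(N-1)v+(C-1)h$. Some action outside $B$ earns at least $Nv+Ch$: take $f$ if $v=0$, and an $\ell$ attaining $v$ otherwise. Thus an action in $B$ can be optimal only if $v=h=0$. In that case every action earns at most $0=\pi_f(y)$. Consequently, for $a\in B$,
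$$a\text{ is optimal}\iff h=0,\quad \ell(y)\ge0\ \ (\ell\in L),\quad \ell(y)=0\ \ (\ell\in L_a).\tag{5}$$

By (5), every admissible profile is an equilibrium. Conversely, suppose that some player $i$ uses an action in $B$ in an equilibrium. By (5), all other players use only actions in $B$. Applying (5) to one of them shows that $i$ also uses only actions in $B$. The profile is then admissible, again by (5).

Finally, suppose that nobody uses $B$. Each player faces $h=n-1>0$, so no action in $B$ is optimal, and $\pi_f-\pi_\ell=C(n-1)+N\ell(0)>0$ for every $\ell$. Such a profile is therefore an equilibrium exactly when everyone chooses $f$. ∎

**Definition 3 (Program).** A *program* consists of a finite set $J$ of *blocks*, disjoint nonempty finite sets $A_j$ for $j\in J$, and finitely many conditions. The unknowns of block $j$ are a *size* $m_j\in\mathbb N$ and a *lottery* $p_j\in\Delta(A_j)$. The conditions involve the quantities
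$$p_j(a)\quad\text{and}\quad m_jp_j(a)\qquad(j\in J,\ a\in A_j).$$
One condition, the *parameter equation*, has the form $\psi=\theta$, where $\psi$ is an integer linear form in these quantities and $\theta$ is a real parameter. All other conditions are affine equations or weak affine inequalities with integer coefficients and integer constants.

Since $m_j=\sum_a m_jp_j(a)$, the sizes may also appear in the conditions. Put
$$\nu(n)=\lfloor (n+|J|)/2\rfloor-1.$$

**Lemma 2.** *For every program there are $N\in\mathbb N$, an action set $A$, and an integer potential matrix $M$ with the following properties. The set $A$ contains the sets $A_j$, disjoint copies $\bar A_j$, and further actions $f,b^+,b^-$, and $\delta_f$ is a strict equilibrium. Fix $\theta$, put $\gamma=N\theta$, and define $M^\gamma$ by (2). For all sufficiently large $n$:*

*(a) Everyone choosing $f$ is an equilibrium of $G^n(M^\gamma)$, and no equilibrium uses $b^+$ or $b^-$.*

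*(b) For every other equilibrium there is a solution of the program with $\sum_jm_j=\nu(n)$ and*
$$S(a)=m_jp_j(a),\qquad S(\bar a)=(m_j-1)p_j(a)\qquad(j\in J,\ a\in A_j).\tag{6}$$

*(c) For every solution with $\sum_jm_j=\nu(n)$ there is an equilibrium satisfying (6).*

*Proof.* **Step 1: the game.** Let $B$ consist of all the sets $A_j$ and $\bar A_j$ and three further actions $e,e',o$. In each condition of the program, replace $m_jp_j(a)$ by $y(a)$, and replace $p_j(a)$ by $y(a)-y(\bar a)$. Append the conditions
$$y(A_j)-y(\bar A_j)=1\quad(j\in J),\qquad y(o)\le1 .$$
Write the result as a finite list of inequalities $\varphi(y)\ge0$, $\varphi\in\Phi$. No $\varphi$ involves $y(e)$ or $y(e')$. Let $\eta$ be an integer that bounds the absolute values of all their nonconstant coefficients.

The family $L$ consists of the following functions:

- (L1) $y(e)$, $y(e')$, and $y(e)+y(e')-1$;
- (L2) $y(a)-y(\bar a)$, for $j\in J$ and $a\in A_j$;
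- (L3) $2-y(A_j)+y(\bar A_j)$, for $j\in J$;
- (L4) $\varphi(y)+\eta\,y(e)$, for $\varphi\in\Phi$.

Let $L_e=\{y(e)\}$, $L_{e'}=\{y(e')\}$ and $L_o=\emptyset$. For $a\in A_j$, let $L_a$ consist of *all* the functions (L2) of block $j$, and let $L_{\bar a}$ consist of the function (L3) of block $j$.

With $w_j=\mathbf 1_{A_j}-\mathbf 1_{\bar A_j}$, the matrix in (3) is
$$\delta_e\delta_e^{\mathsf T}+\delta_{e'}\delta_{e'}^{\mathsf T}+\sum_jw_jw_j^{\mathsf T},$$
which is symmetric. So Lemma 1 applies.

The parameter occurs only in the constants of the two functions (L4) that come from $\psi-\theta$ and $\theta-\psi$. Call the corresponding actions $b^+$ and $b^-$. They belong to no $L_a$, and $c_{b^\pm}=\pm N\theta$. Hence the matrix (4) is $M^{N\theta}$ for an integer potential matrix $M$ that does not depend on $\theta$. Lemma 1 gives (a). It remains to describe the admissible profiles.

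**Step 2: from admissible profiles to solutions.** A player $i$ who uses $e$ has $y_i(e)=0$, so at most one player uses $e$. The same holds for $e'$. By the third function in (L1), at least one of these two actions is used.

Suppose that player $i$ uses $e$; the other case is symmetric. Then $y_i(e')\ge1$, so some other player $i'$ chooses $e'$ with probability one. Since $y_{i'}(e')=0$, we get $y_{i'}(e)\ge1$, so $i$ chooses $e$ with probability one.

Thus some player has $y_i=S-\delta_e$ and $y_i(e)=0$. Her constraints (L4) and (L2) give $\varphi(S)\ge0$ for all $\varphi\in\Phi$, and
$$p_j(a):=S(a)-S(\bar a)\ge0\qquad(a\in A_j).$$
By the appended conditions, $p_j\in\Delta(A_j)$.

Now let $k$ be any player who uses an action in $A_j$. All the functions (L2) of block $j$ vanish at $y_k$, so
$$x_k(a)-x_k(\bar a)=p_j(a)\qquad\text{for all }a\in A_j.$$
Summing gives $x_k(A_j)-x_k(\bar A_j)=1$. Hence $x_k$ is supported on $A_j$ and equals $p_j$.

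Let $m_j$ be the number of such players. It is positive because $S(A_j)\ge1$. Then (6) holds, and the inequalities $\varphi(S)\ge0$ show that $(m_j,p_j)_{j\in J}$ solves the program. Finally,
$$n=2+\sum_j(2m_j-1)+S(o),\qquad 0\le S(o)\le1,$$
which gives $\sum_jm_j=\nu(n)$. This proves (b).

**Step 3: from solutions to admissible profiles.** Take a solution with $\sum_jm_j=\nu(n)$. Assign one player to $e$ and one to $e'$. For each $j$, let $m_j$ players play $p_j$ on $A_j$, and let $m_j-1$ players play its copy on $\bar A_j$. At most one player remains, and she chooses $o$. Then (6) holds and $\varphi(S)\ge0$ for every $\varphi\in\Phi$.

The requirements for (L1) are immediate. At $y_i$, a function (L2) equals $p_j(a)-x_i(a)+x_i(\bar a)$. This is zero for the players on $A_j$ and nonnegative for all others. A function (L3) equals $1+x_i(A_j)-x_i(\bar A_j)$. This is nonnegative, and it is zero for the players on $\bar A_j$.

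A function (L4) equals $\varphi(S)\ge0$ for the player on $e$. Every other player has $y_i(e)=1$ and $\varphi(y_i)\ge\varphi(S)-\eta$, so (L4) is nonnegative for her too. The profile is admissible, which proves (c). ∎

An *integer unknown* of a program is the size of a block with a single action.

**Lemma 3.** *Let $z,z_1,\dots,z_k$ be integer unknowns of a program, and let $\alpha$ be a coordinate of one of its lotteries. By adding blocks, one can use the quantities $1/z$ and $z\alpha$ in the conditions. One can also impose $H(z_1,\dots,z_k)=0$ for any integer polynomial $H$. The added sizes and lotteries are uniquely determined by the original unknowns, and no other restriction is imposed. The blocks added for $1/z$ and $z\alpha$ have size $z$.*

*Proof.* Add a block $(m,p)$ with two actions, labelled $1$ and $2$, and the condition $m=z$. The further condition $mp(1)=1$ gives $p(1)=1/z$. Alternatively, the condition $p(1)=\alpha$ gives $mp(1)=z\alpha$.

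Combining the two constructions, a new integer unknown $z'$ with the condition $z'\cdot(1/z_2)=z_1$ must equal $z_1z_2$. By iteration, each nonconstant monomial of $H$ becomes an integer unknown. The equation $H=0$ is then an affine condition. ∎

Call a program *clocked* if it has a distinguished integer unknown $T$, includes the condition $m_j\le T$ for every block $j$, and has a distinguished *output block* whose actions are indexed by $D$. For a given $\theta$ and each value of $T$, let $O_T\subseteq\Delta^d$ be the set of output lotteries of the solutions with that value.

**Lemma 4.** *For every clocked program there are a $d$-dimensional externality family and $N\in\mathbb N$ with the following properties. Fix $\theta$, put $\gamma=N\theta$, and write $\Sigma_n=\Sigma_n(M^\gamma)$. For all sufficiently large $n$:*

*(a) We have $\delta_f\in\Sigma_n$, and no equilibrium uses $b^+$ or $b^-$.*

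*(b) Every other point of $\Sigma_n$ is within $O(n^{-1/2})$ of $\iota(O_T)$ for some integer $T\in[\sqrt n/3,\sqrt n]$.*

*(c) For $T=\lfloor\sqrt n/2\rfloor$, every point of $\iota(O_T)$ is within $O(n^{-1/2})$ of $\Sigma_n$.*

*The implied constants depend only on the program. In particular,*
$$E^+(M^\gamma)=\{\delta_f\}\cup\iota(\limsup O_T),\qquad E^-(M^\gamma)\supseteq\{\delta_f\}\cup\iota(\liminf O_T).\tag{7}$$

*Proof.* Write $p$ for the output lottery. Add a block for $1/T$ as in Lemma 3. Then add a block with actions $D\cup\{*\}$, size $m$ and lottery $q$, subject only to
$$q(*)=1/T,\qquad q(a)\le p(a)\quad(a\in D),\qquad T\le mq(*)\le3T .$$
These conditions imply $\|q-p\|_1=2/T$ and $T^2\le m\le3T^2$. Conversely, any solution of the original program extends to a solution with any integer $m\in[T^2,3T^2]$: take $q=(1-1/T)p+\delta_*/T$.

Apply Lemma 2 to the enlarged program. The actions $D$ of the last block and their copies are the sets $D$ and $\bar D$ of Definition 2. Part (a) is Lemma 2(a).

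Consider a solution whose sizes sum to $\nu(n)=n/2+O(1)$. For large $n$ we have $T^2\le m\le n$. All sizes other than $m$ are at most $T$, so $m=n/2+O(\sqrt n)$. Hence $3T^2\ge m\ge n/3$ for large $n$, and $T\in[\sqrt n/3,\sqrt n]$.

By (6), the vectors $S/n$ and $\iota(p)$ differ by $O(n^{-1/2})$ on $D\cup\bar D$. Both are probability vectors, and $\iota(p)$ is supported on $D\cup\bar D$. Therefore
$$\|S/n-\iota(p)\|_1=O(n^{-1/2}).$$
Together with Lemma 2(b), this proves (b).

For (c), take any solution of the original program with $T=\lfloor\sqrt n/2\rfloor$. Choose $m$ so that the sizes in the enlarged program sum to $\nu(n)$. Then $m=2T^2+O(T)$, which lies in $[T^2,3T^2]$ for large $n$. Lemma 2(c) and the last estimate give (c).

Finally, (7) follows from (a)–(c), because $\lfloor\sqrt n/2\rfloor$ tends to infinity and takes every large integer value. ∎

#### 7.2.2 Proof of Theorem 1

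We use two classical tools. The first is the Davis–Putnam–Robinson–Matiyasevich theorem (see Davis 1973).

> **(DPRM)** For every recursively enumerable set $\mathcal R\subseteq\mathbb N^k$ there are $l$ and an integer polynomial $H$ such that $w\in\mathcal R$ if and only if $H(w,z)=0$ for some $z\in\mathbb N^l$.

By Lemma 3, membership in such a set can therefore be imposed in a program.

The second tool is the theory of continued fractions (see Khinchin 1964). Let $\alpha=[0;t_1,t_2,\dots]$ be irrational, with convergents $P_k/Q_k$, so that $Q_{k+1}=t_{k+1}Q_k+Q_{k-1}$. Then:

- **(F1)** $|Q_k\alpha-P_k|<1/Q_{k+1}$.
- **(F2)** If $P,Q$ are integers with $1\le Q<Q_k$, then $|Q\alpha-P|\ge|Q_{k-1}\alpha-P_{k-1}|>1/(2Q_k)$.
- **(F3)** If $|\alpha-P/Q|<1/(2Q^2)$, then the rational number $P/Q$ is a convergent of $\alpha$.

For $r\in\mathbb N^{D}$ other than $(1,\dots,1)$, let $[r]\in\Delta^d$ be the point with coordinates proportional to $r_a-1$. Every rational point of $\Delta^d$ has this form. The conditions $mp(a)=r_a-1$, $a\in D$, on the output block $(m,p)$ force $p=[r]$ and determine $m$.

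**Step 1: a program that does not depend on $K^\pm$.** Fix a computable map $F$ from $\mathbb N$ to the finite sets of rational points of $\Delta^d$ that takes every such set, including the empty set, infinitely often. For rational $x\in(0,1)$, write $x=[0;t_1,\dots,t_k]$ with $t_k\ge2$, and put $\operatorname{last}(x)=t_k$. The set
$$\mathcal R=\{(P',Q',r):P'<Q',\ r\ne(1,\dots,1),\ [r]\in F(\operatorname{last}(P'/Q'))\}$$
is decidable.

Consider the clocked program with integer unknowns $T,P,Q,P',Q',v_1,v_2$ and $r_0,\dots,r_d$, a coordinate $\alpha$ of a lottery on two actions, and the following conditions:

- (C1) the parameter equation $\alpha+v_1-v_2=\theta$;
- (C2) $|Q\alpha-P|\le1/T$, $\ |Q'\alpha-P'|\le1/Q$, and $3Q'\le Q$;
- (C3) $(P',Q',r)\in\mathcal R$, and the output is $[r]$;
- (C4) all sizes are at most $T$.

Conditions (C2) and (C3) are expressed by means of Lemma 3 and (DPRM), and (C4) also covers the blocks added for this purpose. The block carrying $\alpha$ can be given size $1$.

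Lemma 4 provides the externality family and the integer $N$, as well as the last assertion of the theorem. Given $K^-\subseteq K^+$ and a nonempty open interval $I$, it remains to find $\theta\in I$ such that $\gamma=N\theta$ gives the required limit sets.

**Step 2: the parameter.** Choose finite sets $X_k$ of rational points of $\Delta^d$ as follows. If $4\mid k$, let $X_k$ be within Hausdorff distance $1/k$ of $K^+$. Otherwise let it be within Hausdorff distance $1/k$ of $K^-$. If the set to be approximated is empty, take $X_k=\emptyset$. Since $K^-\subseteq K^+$,
$$\limsup X_k=K^+,\qquad\liminf X_k=K^- .$$

Choose $t_0\in\mathbb Z$ and $t_1,\dots,t_s\in\mathbb N$ such that every irrational number whose expansion begins with $[t_0;t_1,\dots,t_s]$ lies in $I$. Write $P_k/Q_k=[0;t_1,\dots,t_k]$. We choose the remaining partial quotients recursively so that, for every $k>s$:

1. $t_k\ge3$ and $F(t_k)=X_k$.
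2. For each $p\in X_k$, condition (C3) has a solution with $(P',Q')=(P_k,Q_k)$ and output $p$ in which every block used for (C3) has size at most $t_{k+1}$.

This is possible. Once $t_k$ is chosen, we have $0<P_k<Q_k$ and $\operatorname{last}(P_k/Q_k)=t_k$. So (C3) has a solution for each of the finitely many $p\in X_k$, and these solutions do not involve $t_{k+1}$. Since $F$ takes the value $X_{k+1}$ infinitely often, $t_{k+1}$ can be chosen larger than all their sizes.

Put $\theta=[t_0;t_1,t_2,\dots]\in I$. This number is irrational, so (C1) forces $\alpha=[0;t_1,t_2,\dots]$. Also $Q_{k+1}>3Q_k$ for all $k>s$.

**Step 3: the outputs.** We claim that, for all large $k$,
$$X_k\subseteq O_T\subseteq X_{k-1}\cup X_k\cup X_{k+1}\qquad\text{whenever }Q_{k+1}\le T<Q_{k+2}.\tag{8}$$

For the first inclusion, let $p\in X_k$. Take $(P,Q)=(P_{k+1},Q_{k+1})$ and $(P',Q')=(P_k,Q_k)$. Then (C2) follows from (F1) and $Q_{k+1}>3Q_k$, and its blocks have sizes at most $T$. By Step 2, (C3) can be satisfied with output $p$ and sizes at most $t_{k+1}\le T$. Condition (C1) can be satisfied with $v_1,v_2\le|t_0|+1\le T$. Thus $p\in O_T$.

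For the second inclusion, take any solution with this value of $T$. Since
$$|Q\alpha-P|\le1/Q_{k+1}<1/(2Q_k),$$
(F2) gives $Q\ge Q_k$. Next,
$$|\alpha-P'/Q'|\le1/(QQ')\le1/(3Q'^2),$$
so (F3) gives $P'/Q'=P_j/Q_j$ for some $j$. As $(P',Q')$ is a positive integer multiple of $(P_j,Q_j)$,
$$|Q_j\alpha-P_j|\le|Q'\alpha-P'|\le1/Q_k<1/(2Q_{k-1}).$$
By (F2) again, $Q_j\ge Q_{k-1}$. Also $Q_j\le Q'\le T<Q_{k+2}$. Hence $k-1\le j\le k+1$. By (C3), the output belongs to $F(t_j)=X_j$. This proves (8).

**Step 4: the limits.** By (8), $\limsup O_T=K^+$ and $\liminf O_T\supseteq K^-$. So (7) gives
$$E^+(M^\gamma)=\{\delta_f\}\cup\iota(K^+),\qquad E^-(M^\gamma)\supseteq\{\delta_f\}\cup\iota(K^-).$$

For the remaining inclusion, let $k\equiv2\pmod4$ be large and take $n=9Q_{k+1}^2$. The range of $T$ in Lemma 4(b) is then $[Q_{k+1},3Q_{k+1}]$, which is contained in $[Q_{k+1},Q_{k+2})$. None of $k-1,k,k+1$ is divisible by $4$, so all three sets on the right of (8) approximate $K^-$.

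Along this sequence of $n$, the set $\Sigma_n(M^\gamma)$ therefore lies within $o(1)$ of the compact set $\{\delta_f\}\cup\iota(K^-)$. Hence $E^-(M^\gamma)$ is contained in that set. ∎

### 7.3 Proof of Proposition 1

(i) Fix nonempty sets $U,U_1,\dots,U_k\subseteq A$, and let $V$ be their union. Consider profiles in which each player $i\le k$ plays some $x_i\in\Delta(U_i)$, while the other players choose pure actions in $U$. Let $z(a)\ge1$ of the latter choose $a\in U$, so that $S=z+\sum_{i\le k}x_i$. Require that every action in $U_i$ be optimal for player $i$, and that each $a\in U$ be optimal against $S-\delta_a$.

By (1), these requirements define a polyhedron $\Pi$ in the variables $(z,x_1,\dots,x_k)$, and $\Pi$ does not depend on $n$. Up to relabelling the players, the equilibria in question with $n>k$ are exactly the points with integer $z$ in these finitely many polyhedra.

Dividing the inequalities of $\Pi$ by $n$ and letting $n\to\infty$ shows that every limit point arising from $\Pi$ lies in $E_{U,V}$.

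Conversely, suppose that $\Pi$ has a point with integer $z$, and let $\tau\in E_{U,V}$ be rational. Replacing $z$ by $z+t\tau$ preserves all the inequalities for $t\ge0$. The vector $t\tau$ is integral for arbitrarily large $t$, so $\tau$ is a limit point. Rational points are dense in the rational polytope $E_{U,V}$, and the set of limit points is closed. Hence all of $E_{U,V}$ consists of limit points.

Thus $\Pi$ contributes $E_{U,V}$ if it has a point with integer $z$, and contributes nothing otherwise. For rational $M$, this is decided by mixed-integer linear programming.

(ii) Put $\varepsilon=1/(n-1)$. By (1), everyone playing $x$ is an equilibrium if and only if, for some $U$,
$$x\in\Delta(U),\qquad \varepsilon(M_{aa}-M_{bb})+(Mx)(a)-(Mx)(b)\ge0\quad(a\in U,\ b\in A).$$
For each $U$, these conditions and $\varepsilon\ge0$ define a polyhedron in $(x,\varepsilon)$. Its section at $\varepsilon=0$ is $E_{U,U}$, which contains all limit points arising from $U$.

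If the polyhedron has no point with $\varepsilon>0$, it contributes nothing. Otherwise, by convexity, every point of $E_{U,U}$ is a limit of points in the sections at $\varepsilon=1/(n-1)$. For rational $M$, linear programming decides which case holds. ∎

### 7.4 Proof of Proposition 2

(i) Fix $n$ and nonempty sets $U_1,\dots,U_n\subseteq A$. By (1), the profiles with $x_i\in\Delta(U_i)$ for which every action in $U_i$ is optimal for player $i$ form a rational polytope. Hence $\Sigma_n(M)$ is a finite union of rational polytopes, computable from $M$ and $n$. It is nonempty by Nash's theorem.

For $n=2,3,\dots$ in turn, list a finite $1/n$-dense set of rational points of $\Sigma_n(M)$. The resulting sequence is computable, and its cluster set is $E^+(M)$.

(ii) Let $R_1,R_2,\dots$ be a standard enumeration of the recursively enumerable sets of rational points of $\Delta^d$. The set $\{(w,r):[r]\in R_w\}$ is recursively enumerable. Using (DPRM) and Lemma 3, form the clocked program with parameter equation $w=\theta$, the condition $[r]\in R_w$, and output $[r]$.

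The clock occurs only in the conditions $m_j\le T$. The sets $O_T$ therefore increase with $T$, and both their lower and their upper limit equal the closure of their union. By (7), $E^-(M^\gamma)=E^+(M^\gamma)$ for every $\gamma$. For $\theta\in\mathbb N$ the union is $R_\theta$, so $\gamma=N\theta$ is as required.

(iii) We use the following theorem (OpenAI 2026; see also Cantone and Omodeo 2026, Theorem 1.1).

> In (DPRM), the polynomial $H$ can be chosen so that each $w\in\mathcal R$ has exactly one solution $z$.

Let $\xi_1,\xi_2,\dots$ be a standard enumeration of the partial computable maps from $\mathbb N$ to the rational points of $\Delta^d$. Apply the theorem to the recursively enumerable set
$$\{(w,k,r):\xi_w(k)\text{ is defined and equals }[r],\ \ \gcd(r_0-1,\dots,r_d-1)=1\}.$$
Form the clocked program that imposes membership in this set, has parameter equation $w=\theta$ and output $[r]$, and requires $T$ to equal the sum of all the other sizes.

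Choose $\theta\in\mathbb N$ so that $\xi_\theta$ is the given sequence. By Lemma 3, each $k$ corresponds to exactly one solution. Its output is $\xi_\theta(k)$, and its clock value $T_k$ is at least $k$. Along any sequence of solutions, therefore, $T_k\to\infty$ if and only if $k\to\infty$. Hence $\limsup O_T=K$, and (7) gives the claim with $\gamma=N\theta$. ∎

### 7.5 Proof of Corollary 1

Take the family of Proposition 2(ii) with $d=1$, and note that $\tau^*=\iota(1,0)$. This point is selected for some $\gamma$, so it is an equilibrium of the large game for every $\gamma$.

(i) The point $\tau^*$ is selected if and only if for every $k\ge2$ there is $n\ge k$ with $\operatorname{dist}(\tau^*,\Sigma_n(M^\gamma))<1/k$. For integer $\gamma$ this inequality is decidable, by the proof of Proposition 2(i). So the set in question is $\Pi^0_2$.

Given a recursively enumerable set $Y\subseteq\mathbb N$, let
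$$R=\{(1-1/j,\,1/j):j\in Y\}.$$
For the parameter $\gamma$ computed in Proposition 2(ii), $\tau^*$ is selected if and only if $(1,0)\in\operatorname{cl}R$, that is, if and only if $Y$ is infinite. Deciding whether a recursively enumerable set is infinite is $\Pi^0_2$-complete (Soare 1987, Chapter IV).

(ii) Given a Turing machine, let $R=\{(1,0)\}$ if it halts and $R=\emptyset$ otherwise. An algorithm enumerating $R$, and hence $\gamma$, can be computed from the machine. The limit set is $\{\delta_f,\tau^*\}$ in the first case and $\{\delta_f\}$ in the second.

Suppose that $\Sigma_n(M^\gamma)$ is at Hausdorff distance less than $1$ from the limit. Since $\|\tau^*-\delta_f\|_1=2$, the machine halts if and only if $\operatorname{dist}(\tau^*,\Sigma_n(M^\gamma))<1$. An algorithm that computes such an $n$ would therefore decide the halting problem. ∎
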